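\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,mathrsfs,enumitem,hyperref}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\newcommand{\NN}{\mathscr N}
\newcommand{\HH}{\mathcal H}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Uniform controllability and turnpike in relaxation limits]{Uniform Controllability and Turnpike Property\\ in Nonlinear Relaxation Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the interior control of the systems $\e y_{tt}+y_t-\Delta y+N(t,x,y,\nabla y)=\chi_\omega f$, with Dirichlet conditions in a smooth bounded domain, in the parabolic limit $\e\to0$. The nonlinearity is globally Lipschitz in $(y,\nabla y)$ and only measurable in $(t,x)$. First, for any time $T>0$ and small $\e$, we prove exact controllability to trajectories at a cost independent of $\e$. This holds under a convexity condition on $\omega$, which is automatic in one dimension. If $N$ does not depend on $\nabla y$, it suffices that the free wave equation be exactly controllable from $\omega$, and this is necessary already for $N=0$. From an arbitrary open set, trajectories are reached at uniform cost up to a relative error $e^{-cT/\e}$.

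Then, we consider the diffusive Jin--Xin system on an interval, with a globally Lipschitz flux and a localized control in the flux equation. We obtain uniform controllability to all trajectories of the same mass. If the derivative of the flux is also Lipschitz and the target is close to an equilibrium, we prove the exponential turnpike property for initial data of any size, uniformly in small $\e$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A relaxation model replaces a parabolic equation by a hyperbolic one containing a small parameter. For the two to be interchangeable in control, the controls of the hyperbolic model must stay bounded as the parameter vanishes. Over long horizons, one also wants its optimal trajectories to stay near an optimal steady state, with constants that do not degenerate. This is the uniform turnpike property (see \cite{PZ,GZ} for turnpike theory).

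For the linear equation $\e y_{tt}+y_t-\Delta y=\chi_\omega f$, uniform null controllability was proved by L\'opez, Zhang and Zuazua \cite{LZZ}. Phung \cite{Ph} obtained it under the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}. The method of \cite{LZZ} uses eigenfunction expansions to separate the parabolic frequencies from the hyperbolic ones. A nonlinearity, or a coefficient depending on $(t,x)$, couples all the frequencies, and this separation is lost.

Hern\'andez and Zuazua \cite{HZ} showed, for families of linear parabolic equations, that uniform null controllability yields a uniform turnpike property. In \cite[Section 6, item (3)]{HZ} they ask whether both properties hold for the nonlinear relaxation system of Jin and Xin \cite{JX} in the diffusive scaling.

This article gives a positive answer on an interval, under Lipschitz assumptions on the flux and, for the turnpike, a smallness assumption on the target. The answer comes from a uniform controllability theorem for general semilinear systems in any dimension.

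\subsection{Problem formulation}
Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary and outer normal $\nu$. Let $\omega\subset\Omega$ be open and nonempty, and let $0<\e\le1$. We consider
\begin{equation}\label{main}
\begin{cases}
\e y_{tt}+y_t-\Delta y+N(t,x,y,\nabla y)=\chi_\omega f&\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
(y,y_t)(0)=Y_0,
\end{cases}
\end{equation}
where $y$ and $f\in L^2((0,T)\times\Omega)$ take values in $\R^\ell$, $\ell\ge1$. A capital letter denotes the full state, as in $Y=(y,y_t)$. The state space $\HH=H^1_0(\Omega)\times L^2(\Omega)$ carries the norm
\[
|Y|_\e^2=\|\nabla y\|_{L^2(\Omega)}^2+\e\|y_t\|_{L^2(\Omega)}^2 .
\]
For $M,B\ge0$, we write $N\in\NN(M,B)$ if $N$ is measurable in $(t,x)\in\R\times\Omega$, $N(\cdot,\cdot,0,0)\in L^2_{\rm loc}(\R;L^2(\Omega))$, and
\[
|N(t,x,y,q)-N(t,x,y',q')|\le M|y-y'|+B|q-q'| .
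\]
This class contains the linear terms $b(t,x)\cdot\nabla y+c(t,x)y$ with bounded measurable matrix coefficients. A \emph{trajectory} is a pair $(y^*,f^*)$ solving \eqref{main} for some initial state in $\HH$.

We use two geometric conditions.
\begin{itemize}[leftmargin=3em]
\item[(W)] For some $T_0>0$, every initial state in $\HH$ of the Dirichlet wave equation $w_{tt}-\Delta w=\chi_\omega u$ can be driven to rest at time $T_0$ by a control $u\in L^2((0,T_0)\times\Omega)$.
\item[(Cv)] There is $\varphi\in C^\infty(\overline\Omega)$, with $\partial_\nu\varphi\le0$ on $\partial\Omega$, whose Hessian is positive definite on $\overline{\Omega\setminus\omega}$.
\end{itemize}
By \cite{BLR}, the geometric control condition implies (W) when $\partial\Omega$ has no contact of infinite order with its tangents. Condition (Cv) holds for every $\omega$ when $\Omega=(0,1)$: join $x^2$ to $(1-x)^2$ smoothly inside $\omega$. It also holds in the usual multiplier geometry, where $\omega\supset\Omega\cap\mathcal O$ and $\mathcal O$ is a neighborhood of $\{x\in\partial\Omega:(x-x_0)\cdot\nu\ge0\}$. There it suffices to correct the normal derivative of $|x-x_0|^2$ by a function supported in $\mathcal O$.

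Throughout the paper we set
\[
\Theta=1+\frac1T+M^{2/3}+B^2 .
\]
Our main result is the following.

\begin{theorem}[Uniform exact controllability to trajectories]\label{T1}
There is $C_0=C_0(\Omega,\omega)$ with the following property. Let $T>0$ and $N\in\NN(M,B)$. Assume that $C_0\sqrt\e\,\Theta\le1$ and that either
\begin{enumerate}[label=\rm(\roman*)]
\item {\rm(Cv)} holds, or
\item {\rm(W)} holds and $B+\sqrt\e\,M\le e^{-C_0(1+1/T)}$.
\end{enumerate}
Then, for every trajectory $(y^*,f^*)$ and every $Y_0\in\HH$, there is a control $f$ such that the solution of \eqref{main} satisfies
\[
Y(T)=Y^*(T),\qquad \|f-f^*\|_{L^2((0,T)\times\Omega)}\le e^{C_0\Theta}\,|Y_0-Y^*(0)|_\e .
\]
\end{theorem}

As far as we know, this is new even for linear equations with a bounded potential $c(t,x)$. The terms $1/T$, $M^{2/3}$ and $B^2$ in the cost are those known for the limit heat equation \cite{FZ,DFGZ}; see \cite{DZZ} on their optimality for systems. Known estimates for waves with potentials, such as those of \cite{DZZ}, give a cost that blows up as $\e\to0$, because removing the damping creates a potential of size $1/\e$. The restriction $T\ge C_0\sqrt\e$ reflects the propagation speed $\e^{-1/2}$.

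When $B=0$, case (ii) covers all $T$ and $M$ once $\e$ is small, and (W) cannot be weakened (Corollary \ref{C1}). This case is specific to the singular limit. For the wave equation itself, Liao, L\"u and Zhang \cite{LLZ} recently gave a counterexample to observability under the geometric control condition with a potential depending on $(t,x)$.

Without any geometric condition, we still control the state up to an exponentially small error.

\begin{theorem}[Arbitrary control regions]\label{T2}
There are $C>0$ and $\kappa\in(0,1/4)$, depending only on $\Omega$ and $\omega$, with the following property. Let $T>0$, $N\in\NN(M,B)$ and $C\sqrt\e\,\Theta\le1$. For every trajectory $(y^*,f^*)$ and every $Y_0\in\HH$, there is a control $f$ such that
\[
|Y(T)-Y^*(T)|_\e\le e^{-2\kappa T/\e}|Y_0-Y^*(0)|_\e,\qquad
\|f-f^*\|_{L^2((0,T)\times\Omega)}\le e^{C\Theta}|Y_0-Y^*(0)|_\e .
\]
\end{theorem}

The proofs separate decay rates in time instead of frequencies. We solve the controlled equation on the whole time axis in spaces with scalar weights, in which $N$ is a small Lipschitz perturbation. For decay rates up to a small multiple of $1/\e$, the weights of Fursikov and Imanuvilov \cite{FI} work for any $\omega$. An iteration in the manner of Lebeau and Robbiano \cite{LR} then gives Theorem \ref{T2}. A symmetry of the equation handles the rates close to $1/\e$. The geometry is needed only to cross the intermediate rates.

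Under (W), we cross them using Laplace transforms of controlled waves. This is related to transmutation \cite{Ru,Mi} and to resolvent conditions \cite{DM}. The additional point here is a holomorphic gluing of two branches of the resolvent (Lemma \ref{Lwave}). We also borrow the reduction of curved weights to linear ones, familiar in Carleman estimates \cite{KT}, and Russell's idea of combining forward and backward stabilization \cite{Ru}.

We turn to the Jin--Xin system. Let $\Omega=(0,1)$, let $g:\R^\ell\to\R^\ell$ be $B$-Lipschitz, and consider
\begin{equation}\label{JX}
\begin{cases}
u_t+v_x=0,\qquad \e v_t+u_x=g(u)-v+\chi_\omega f&\text{in }(0,T)\times(0,1),\\
v(t,0)=v(t,1)=0,\qquad (u,v)(0)=(u_0,v_0)\in L^2\times L^2 .
\end{cases}
\end{equation}
Its formal limit is $u_t+g(u)_x-u_{xx}=-(\chi_\omega f)_x$, with no flux through the boundary. The mass $\mathfrak m=\int_0^1u\,dx$ is conserved. The weak solution of \eqref{JX} is $(u,v)=(\mathfrak m+y_x,-y_t)$, where $y=\int_0^x(u-\mathfrak m)$ solves \eqref{main} with $N=g(\mathfrak m+y_x)$ and control $-f$. Hence Theorem \ref{T1} applies to it.

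Given a target $u_d\in L^2(0,1)$, we consider the cost
\[
J^T_\e(f)=\frac12\int_0^T\Big(\|f(t)\|^2_{L^2(0,1)}+\|u(t)-u_d\|^2_{L^2(0,1)}\Big)dt .
\]
Steady states of \eqref{JX} have $v=0$, so the stationary problem does not involve $\e$. It reads
\begin{equation}\label{steady}
\min\Big\{\tfrac12\|\bar f\|_{L^2}^2+\tfrac12\|\bar u-u_d\|_{L^2}^2:\ (\bar u,\bar f)\in H^1\times L^2,\ \ \bar u_x=g(\bar u)+\chi_\omega\bar f,\ \ \textstyle\int_0^1\bar u=\mathfrak m\Big\}.
\end{equation}
Minimizing sequences are bounded in $H^1\times L^2$, so a minimizer exists whenever the constraints can be met. The evolution \eqref{JX} has no such compactness. We therefore state the result for almost optimal controls; optimal ones correspond to $\delta=0$.

\begin{theorem}[Uniform turnpike property for the Jin--Xin system]\label{T3}
Let $g\in C^1$ satisfy $|g'|\le B$, and let $g'$ be $\Gamma$-Lipschitz. There are positive constants $\e_0,\eta_0,C,\mu$, depending only on $\omega$ and $B$, with the following property. Let $(\bar u,\bar f)$ be a minimizer of \eqref{steady}, set $\varrho=\|\bar f\|_{L^2}+\|\bar u-u_d\|_{L^2}$, and assume $\Gamma\varrho\le\eta_0$. Let $\e\le\e_0$, $T\ge1$, $\delta\ge0$, and let $(u_0,v_0)$ have mass $\mathfrak m$. Then every control with $J^T_\e(f)\le\inf J^T_\e+\delta^2$ satisfies
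\begin{multline}\label{turn}
\|u(t)-\bar u\|_{L^2}+\sqrt\e\|v(t)\|_{L^2}+\|f-\bar f\|_{L^2((t,\min\{t+1,T\})\times(0,1))}\\
\le C\big(\|u_0-\bar u\|_{L^2}+\sqrt\e\|v_0\|_{L^2}+\varrho\big)\big(e^{-\mu t}+e^{-\mu(T-t)}\big)+C\delta
\end{multline}
for all $t\in[0,T]$.
\end{theorem}

The assumption $\Gamma\varrho\le\eta_0$ holds when $u_d$ is close in $L^2$ to an uncontrolled equilibrium of mass $\mathfrak m$, whether stable or not. The initial data may be of any size. For semilinear heat equations, a result with small targets and large data is due to Pighin \cite{Pi}. Our proof combines dissipativity \cite{DGSW} with comparison trajectories as in \cite{EGPZ}. Steering to an arbitrary state is not available at uniform cost, and we use controllability to trajectories in its place.

\subsection{Outline}
Section \ref{S2} collects energy and resolvent estimates. Section \ref{S3} derives consequences of Theorem \ref{T1}, including the passage to the limit and a result for fluxes of arbitrary growth. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S4}, and Theorem \ref{T3} in Section \ref{S5}. Section \ref{S6} lists open questions. Three technical lemmas are proved in the appendix.

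\section{Preliminaries}\label{S2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. From now on, $\|\cdot\|_{L^2}$ is the space-time norm on the interval under consideration. Unless stated otherwise, $C$ depends only on $\Omega$ and $\omega$ and may change between lines. We abbreviate $N(t,x,y,\nabla y)$ to $N(y)$, and write $N\in\NN_0(M,B)$ if $N\in\NN(M,B)$ and $N(0)=0$. Set $P=\e\partial_t^2+\partial_t-\Delta$. For $\theta=\theta(t)$ we have
\begin{equation}\label{comm}
[P,\theta]y=\theta'(y+2\e y_t)+\e\theta''y .
\end{equation}

For fixed $\e$, the Dirichlet problem $Py+N(y)=F$ is well posed with $Y\in C(I;\HH)$ on bounded intervals $I$, both forward and backward. The solution depends continuously on the data and on $F\in L^2$. We also note that if $y\in L^2_{\rm loc}(\R;H^1_0)\cap H^1_{\rm loc}(\R;L^2)$ and $Py\in L^2_{\rm loc}(\R;L^2)$, then $Y\in C(\R;\HH)$. This follows from a cutoff in time and the uniqueness of weak solutions.

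\begin{lemma}[Uniform energy estimates]\label{Len}
Let $N\in\NN_0(M,B)$ and $Py+N(y)=F$ on $(t_0,t_1)$, and set $\rho=t_1-t_0$. Then
\begin{equation}\label{en}
\sup_{[t_0,t_1]}|Y|_\e+\|y_t\|_{L^2}\le G(\rho)\big(|Y(t_0)|_\e+\|F\|_{L^2}\big),\qquad G(\rho):=C(1+M)^{1/2}e^{3(M+B^2)\rho}.
\end{equation}
If $\sqrt\e\le\rho\le1$, then also
\begin{equation}\label{trace}
|Y(t_1)|_\e\le C(\rho^{-1}+M+B)\,\|(y,\e y_t,\nabla y,F)\|_{L^2}.
\end{equation}
\end{lemma}

The proof is in Appendix \ref{A1}. Besides time translations, two operations preserve our class of equations.

\emph{Shifts.} Let $y^*$ be square integrable with values in $H_0^1$, extended by zero outside its interval of definition. For $N\in\NN(M,B)$, put
\[
N^{y^*}(w)=N(y^*+w)-N(y^*),\qquad\text{so that}\quad N^{y^*}\in\NN_0(M,B).
\]
If $Py^*+N(y^*)=F^*$ and $Pw+N^{y^*}(w)=F$ on an interval, then $y=y^*+w$ solves $Py+N(y)=F^*+F$ there. This replaces superposition. In particular, it suffices to prove Theorems \ref{T1} and \ref{T2} for $N\in\NN_0(M,B)$ and $(y^*,f^*)=(0,0)$.

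\emph{Reflection.} The involution $\tilde y(t)=e^{-t/\e}y(-t)$ commutes with $P$. It turns $Py+N(y)=\chi_\omega f$ into $P\tilde y+\tilde N(\tilde y)=\chi_\omega\tilde f$, where
\[
\tilde N(t,x,w,q)=e^{-t/\e}N(-t,x,e^{t/\e}w,e^{t/\e}q).
\]
If $N\in\NN_0(M,B)$, then $\tilde N\in\NN_0(M,B)$. By Poincar\'e's inequality,
\begin{equation}\label{refl}
|\tilde Y(t)|_\e\le C\e^{-1/2}e^{-t/\e}|Y(-t)|_\e .
\end{equation}

\subsection{A controlled resolvent}
The Laplace transform in time turns $P$ into $\zeta(z)^2-\Delta$, where
\[
\zeta(z)^2=z+\e z^2,\qquad \re\zeta(z)\ge0 .
\]
The next lemma provides a right inverse of this operator, up to a control. It is proved in Appendix \ref{A2}.

\begin{lemma}\label{Lres}
Consider either of the following cases, always with $\re\zeta\ge0$:
\begin{enumerate}[label=\rm(\alph*)]
\item $\omega$ is arbitrary and $\mathcal Z_s=\{\zeta:\ \re(\zeta^2)\ge-s^2\ \text{ or }\ \re\zeta\ge\beta s\}$;
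\item {\rm(Cv)} holds and $\mathcal Z_s=\{\zeta:\ |\zeta|\ge\beta s\}$.
\end{enumerate}
In each case there are $\varphi\in C^\infty(\overline\Omega)$ and $\beta,C\ge1$ with the following property. For $s\ge C$ and $\zeta\in\mathcal Z_s$ there is a bounded linear map $F\mapsto(y,f)$ from $L^2(\Omega)$ to $H^1_0(\Omega)\times L^2(\Omega)$, continuous in $\zeta^2$, such that $(\zeta^2-\Delta)y=F+\chi_\omega f$ and
\begin{equation}\label{res}
s^{1/2}(s+|\zeta|)\|e^{-s\varphi}y\|+s^{1/2}\|e^{-s\varphi}\nabla y\|+\|e^{-s\varphi}f\|\le C\|e^{-s\varphi}F\| .
\end{equation}
\end{lemma}

\section{Some consequences of the uniform controllability property}\label{S3}

\subsection{The sharp geometric condition}

\begin{corollary}\label{C1}
The following statements are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item Condition {\rm(W)} holds.
\item For all $T,M>0$ there are $\e_0,C>0$ such that, if $\e\le\e_0$ and $N\in\NN_0(M,0)$, every $Y_0\in\HH$ admits a null control for \eqref{main} with $\|f\|_{L^2}\le C|Y_0|_\e$.
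\item The equation $Py=\chi_\omega f$ is null controllable for one pair $(\e,T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{T1} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume (c). With
\begin{equation}\label{KG}
m=\frac1{2\sqrt\e},\quad r=\frac t{\sqrt\e},\quad y=e^{-mr}v,\qquad\text{we have}\qquad Py=e^{-mr}(v_{rr}-\Delta v-m^2v).
\end{equation}
So the reversible system $v_{rr}-\Delta v-m^2v=\chi_\omega u$ is exactly controllable. The wave generator differs from its generator by a compact operator on $\HH$. By \cite{DO}, a compact perturbation of an exactly controllable system is exactly controllable in any larger time, provided no eigenvector of its adjoint is unobserved. This holds here because Dirichlet eigenfunctions cannot vanish on $\omega$.
\end{proof}

\subsection{Passage to the limit}

\begin{lemma}\label{Llim}
Let $Py^\e=F^\e$ on $(0,T)$ with fixed data $(y_0,y_1)\in\HH$, and let $F^\e\rightharpoonup F$ in $L^2$ as $\e\to0$. Let $y$ solve the Dirichlet problem $y_t-\Delta y=F$, $y(0)=y_0$. Then $y^\e\to y$ in $C([0,T];L^2)\cap L^2(0,T;H^1_0)$ and $\sqrt\e\,y^\e_t\to0$ in $L^2$. If $n=1$, then $y^\e\to y$ uniformly.
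\end{lemma}

\begin{proof}
By \eqref{en}, $y^\e$ is bounded in $L^\infty(0,T;H^1_0)\cap H^1(0,T;L^2)$, and $\e y_t^\e\to0$ in $L^\infty(0,T;L^2)$. Hence the family is relatively compact in $C([0,T];L^2)$, and in $C([0,T]\times\overline\Omega)$ if $n=1$. Its only possible limit is $y$. Passing to the limit in
\[
\int_0^T\|\nabla y^\e\|^2=\e\int_0^T\|y^\e_t\|^2-\Big[\e(y^\e_t,y^\e)+\tfrac12\|y^\e\|^2\Big]_0^T+\int_0^T(F^\e,y^\e)
\]
gives $\|\nabla y^\e\|_{L^2}\to\|\nabla y\|_{L^2}$. The gradients therefore converge strongly.
\end{proof}

Applying the lemma to $F^\e=\chi_\omega f^\e-N(y^\e)$, which is bounded in $L^2$ by \eqref{en}, we obtain the following.

\begin{corollary}[Singular limit]
Fix $T$, $N\in\NN_0(M,B)$ and $Y_0=(y_0,y_1)$. Assume {\rm(Cv)}, or {\rm(W)} and $B=0$. Along a sequence $\e\to0$, the null controls of Theorem \ref{T1} converge weakly to some $f$. The states converge as in Lemma \ref{Llim} to the solution of $y_t-\Delta y+N(y)=\chi_\omega f$, $y(0)=y_0$, and $y(T)=0$.
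\end{corollary}

\subsection{Application to the Jin--Xin relaxation}
Since (Cv) always holds in one dimension, the change of unknown given after \eqref{JX} yields the next statement.

\begin{corollary}\label{CJX}
Let $g$ be $B$-Lipschitz, $\Theta=1+1/T+B^2$ and $C_0\sqrt\e\,\Theta\le1$. Let $(u^*,v^*,f^*)$ be a trajectory of \eqref{JX} with the same mass as $u_0$. Then there is a control such that $(u,v)(T)=(u^*,v^*)(T)$ and
\[
\|f-f^*\|_{L^2}\le e^{C_0\Theta}\big(\|u_0-u^*(0)\|+\sqrt\e\|v_0-v^*(0)\|\big).
\]
\end{corollary}

In \cite{HZ} the relaxation is also written as a second order equation. With a control acting as in \cite{LZZ}, and in any dimension, this form is
\begin{equation}\label{JX2}
\e y_{tt}+y_t-\Delta y+\diver g(y)=\chi_\omega f,\qquad y|_{\partial\Omega}=0 .
\end{equation}
We write $\diver g(y)=g'(y)\cdot\nabla y$. Part (b) below covers, for instance, the Burgers flux.

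\begin{corollary}
Let $g$ be of class $C^1$.
\begin{enumerate}[label=\rm(\alph*)]
\item Assume {\rm(Cv)}, $|g'(y)\cdot q|\le B|q|$ and $C_0\sqrt\e\,\Theta\le1$, where $\Theta=1+1/T+B^2$. For every $Y_0\in\HH$, \eqref{JX2} has a solution $(y,f)$ with $Y(0)=Y_0$, $Y(T)=0$ and $\|f\|_{L^2}\le e^{C_0\Theta}|Y_0|_\e$.
\item Let $n=1$, with no growth condition on $g$. Suppose that $y\in C([0,T_1];H^1_0)$ and $f\in L^2$ solve $y_t-y_{xx}+g(y)_x=\chi_\omega f$ with $y(T_1)=0$. Extend both by zero, and fix $T>T_1$ and $y_1\in L^2(\Omega)$. For small $\e$, \eqref{JX2} has solutions $(y^\e,f^\e)$ with $Y^\e(0)=(y(0),y_1)$ and $Y^\e(T)=0$, such that $f^\e\to f$ strongly in $L^2$ and $y^\e\to y$ uniformly.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $z\in L^2((0,T)\times\Omega)$, let $\mathcal K(z)$ be the set of solutions of $Py+g'(z)\cdot\nabla y=\chi_\omega f$ with $Y(0)=Y_0$, $Y(T)=0$ and $\|f\|_{L^2}\le e^{C_0\Theta}|Y_0|_\e$. This set is convex, and it is nonempty by Theorem \ref{T1}. By \eqref{en} it lies in a fixed compact convex subset of $L^2$. The graph of $\mathcal K$ is closed: if $z_j\to z$, then along a subsequence $g'(z_j)\to g'(z)$ boundedly and a.e., while the gradients and controls converge weakly. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

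(b) Modify $g$ outside the ball of radius $\|y\|_{L^\infty}+1$ so that $g'$ is bounded. Let $T_2=(T_1+T)/2$. Schauder's theorem, with the same linearization, gives a solution $y^\e$ of \eqref{JX2} on $(0,T_2)$ with control $f$ and the prescribed data. The limit equation has a Lipschitz flux, so its solution is unique by the $L^2$ energy estimate. Lemma \ref{Llim} then shows that $y^\e\to y$ uniformly and $\int_{T_1}^{T_2}|Y^\e|_\e^2\,dt\to0$.

Choose $t_\e\in(T_1,T_2)$ with $|Y^\e(t_\e)|_\e\to0$, and continue on $(t_\e,T)$ by part (a). On this interval the control tends to zero in $L^2$, and the state tends to zero uniformly by \eqref{en}. Thus, for small $\e$, $y^\e$ stays in the ball where $g$ was not modified.
\end{proof}

\section{Proof of the uniform controllability property}\label{S4}

In this section $N\in\NN_0(M,B)$ and the target trajectory is zero. For a function $h=h(t)$, set $\|F\|_h=\|e^{-h}F\|_{L^2(\R\times\Omega)}$. We call $h$ \emph{admissible with constant $A$} if the following holds: for every $N\in\NN_0(M,B)$ and every $F$ with $\|F\|_h<\infty$, there is a pair $(y,f)$ with $Y\in C(\R;\HH)$ and
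\begin{equation}\label{adm}
Py+N(y)=F+\chi_\omega f\ \text{ in }\R\times\Omega,\qquad\|(y,\e y_t,\nabla y,f)\|_h\le A\|F\|_h .
\end{equation}
Since $P$ has real coefficients, complex solutions of linear problems can always be replaced by their real parts.

\begin{proposition}\label{Ppatch}
In either case of Lemma \ref{Lres}, there is $K\ge1$ with the following property. Let $K(1+M^{2/3}+B^2)\le s\le\e^{-1/2}$. Let $h\in C^{1,1}(\R)$ satisfy $|h''|\le s^3/K^2$ and $\zeta(h'(t)+i\tau)\in\mathcal Z_s$ for all $t,\tau\in\R$. Then $h$ is admissible with constant $e^{Cs}$.
\end{proposition}

\begin{proof}
Write $\|F\|_{h,s}=\|e^{-s\varphi}F\|_h$. The constants $C$ in this proof do not depend on $K$.

{\bf Step 1:} Suppose that $h$ is affine with slope $\gamma$. Apply Lemma \ref{Lres} to $\hat F(z)=\int e^{-zt}F\,dt$ on the line $\re z=\gamma$. Since $(1+2\e z)^2=1+4\e\zeta^2$ and $\sqrt\e\le1/s$, we have $|1+2\e z|\le2(s+|\zeta|)/s$. Plancherel's theorem gives a linear map $F\mapsto(y,f)$ with $Py=F+\chi_\omega f$ and
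\begin{equation}\label{lin}
s^{3/2}\|(y,\e y_t)\|_{h,s}+s^{1/2}\|\nabla y\|_{h,s}+\|f\|_{h,s}\le C\|F\|_{h,s}.
\end{equation}

{\bf Step 2:} For general $h$, put $\rho=Ks^{-3/2}$, so that $\e\le\rho$. Choose $\theta\in C_c^\infty(-1,1)$ such that the functions $\theta_j(t)=\theta(t/\rho-j)$, $j\in\Z$, satisfy $\sum\theta_j^2=1$. Let $h_j$ be the tangent line of $h$ at $j\rho$. Then $|h-h_j|\le1/2$ on the support of $\theta_j$.

Let $(y_j,f_j)$ be given by Step 1 for the weight $h_j$ and the source $\theta_jF$. Set $y[F]=\sum\theta_jy_j$ and $f[F]=\sum\theta_jf_j$. At most two terms are nonzero at each time, and $\e|\theta_j'|\le C$. Hence this pair satisfies \eqref{lin}. Moreover,
\[
Py[F]=F+EF+\chi_\omega f[F],\qquad EF=\sum_j[P,\theta_j]y_j .
\]
By \eqref{comm},
\[
\|EF\|_{h,s}\le C(\rho^{-1}+\e\rho^{-2})s^{-3/2}\|F\|_{h,s}\le CK^{-1}\|F\|_{h,s}.
\]

{\bf Step 3:} For the norm $\|\cdot\|_{h,s}$, the map $F'\mapsto F-EF'-N(y[F'])$ has Lipschitz constant at most
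\[
C(K^{-1}+Ms^{-3/2}+Bs^{-1/2})\le CK^{-1/2}.
\]
We fix $K$ so that this is at most $1/2$. The fixed point satisfies $\|F'\|_{h,s}\le2\|F\|_{h,s}$, and $(y[F'],f[F'])$ solves the equation in \eqref{adm}. Removing the weight $e^{-s\varphi}$ costs a factor $e^{Cs}$.
\end{proof}

\subsection{Arbitrary control regions}
We first reduce the state by a factor $e^{-s}$ in a time of order $1/s$.

\begin{proposition}\label{Pstep}
There are $c_*\in(0,1)$ and $C_*,C_1,K_1\ge1$ with the following property. Let
\[
C_*(1+M^{2/3}+B^2)\le s\le c_*\e^{-1/2}.
\]
On any interval of length $K_1/s$ and for any initial state $Y_0$, there is a control with $\|f\|_{L^2}\le e^{C_1s}|Y_0|_\e$ for which the final state has norm at most $e^{-s}|Y_0|_\e$. Moreover, $G(K_1/s)\le e^s$.
\end{proposition}

\begin{proof}
{\bf Step 1:} Use case (a) of Lemma \ref{Lres} and set $c_*=1/(8\beta^2)$. We claim that $\zeta=\zeta(\gamma+i\tau)\in\mathcal Z_s$ whenever $|\gamma|\le s^2/2$. Write $a=\re\zeta$ and $D=-\re(\zeta^2)$. We may assume $a<\beta s$ and $D>0$. We have
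\[
\zeta^2=\gamma+\e\gamma^2-\e\tau^2+i\tau(1+2\e\gamma),\qquad 1+2\e\gamma\ge\tfrac12 .
\]
Thus $\tau^2\le16a^2(\im\zeta)^2=16a^2(D+a^2)$. Since $16\beta^4\e s^2\le1/4$,
\[
D\le\frac{s^2}2+\e\tau^2\le\frac{s^2}2+\frac D4+\frac{s^2}4 .
\]
So $D\le s^2$, which proves the claim. By Proposition \ref{Ppatch}, if $C_*\ge K$, the weight
\[
h(t)=-\int_0^{|t|}\min\Big\{\frac{s^3t'}{K^2},\frac{s^2}2\Big\}dt'
\]
is admissible with constant $e^{Cs}$. It satisfies $h\le0$, $h\ge-s/2$ on $[0,1/s]$, and $h(t)\le-s^2|t|/2+Cs$.

{\bf Step 2:} Let $K_1\ge4$, to be chosen; the constants $C$ below do not depend on it. Since $M\le s^{3/2}$ and $B^2\le s$, we have $G(K_1/s)\le Cse^{6K_1\sqrt s}\le e^s$ once $C_*$ is large in terms of $K_1$. After a translation, the interval is $(-L,L)$ with $L=K_1/(2s)$.

Let $y^0$ be the uncontrolled solution with $Y^0(-L)=Y_0$. Let $\theta$ be a cutoff equal to $1$ for $t\le0$ and to $0$ for $t\ge1/s$, with $|\theta^{(j)}|\le Cs^j$ for $j\le2$. Then $y^1=\theta y^0$ satisfies $Py^1+N(y^1)=-F$ on $(-L,L)$, where
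\[
-F=[P,\theta]y^0+N(\theta y^0)-\theta N(y^0).
\]
This source is supported in $0\le t\le1/s$, and $\|F\|_h\le e^{Cs}|Y_0|_\e$ by \eqref{comm} and \eqref{en}.

Let $(w,f)$ be given by \eqref{adm} for $F$ and the nonlinearity $N^{y^1}$. Then $\|f\|_{L^2}\le e^{Cs}|Y_0|_\e$. Applying \eqref{trace} on $(\pm L-1/s,\pm L)$, where $F=0$, gives
\[
|W(\pm L)|_\e\le e^{Cs-K_1s/4}|Y_0|_\e .
\]
The function $y^1+w$ solves the equation with control $f$ and goes from $Y_0+W(-L)$ to $W(L)$. Let $y$ be the solution with the same control and initial state $Y_0$. Their difference solves a shifted equation without source. By \eqref{en},
\[
|Y(L)|_\e\le|W(L)|_\e+e^s|W(-L)|_\e\le e^{-s}|Y_0|_\e
\]
if $K_1$ is large enough.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Put $\vartheta=1/(2C_1)$, $\hat s=c_*\e^{-1/2}$ and $s_0=C_2\Theta$. Choose $C_2\ge\max\{C_*,8K_1\}$ so large that $\sum_{j\ge0}K_1s_0^{-1}(1+\vartheta)^{-j}\le T/2$. The hypothesis on $\e$ ensures $s_0\le\hat s$.

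Apply Proposition \ref{Pstep} on consecutive intervals with $s_j=\min\{(1+\vartheta)^js_0,\hat s\}$, as long as they fit in $(0,T)$. Use no control on the remaining interval. The steps with $s_j<\hat s$ take time at most $T/2$. Hence at least $T\hat s/(2K_1)-1$ steps have $s_j=\hat s$, and the remaining interval amplifies the state by at most $G(K_1/\hat s)\le e^{\hat s}$. Since $T\hat s\ge8K_1$,
\[
|Y(T)|_\e\le e^{2\hat s-T\hat s^2/(2K_1)}|Y_0|_\e\le e^{-2\kappa T/\e}|Y_0|_\e,\qquad\kappa:=\frac{c_*^2}{8K_1}.
\]
Next, $s_{j+1}-s_j\le\vartheta s_j$, so $s_j\le s_0+\vartheta\sum_{l<j}s_l$. The cost of step $j$ is therefore at most
\[
\exp\Big(C_1s_j-\sum_{l<j}s_l\Big)|Y_0|_\e\le e^{C_1s_0-j/2}|Y_0|_\e .
\]
Summing over $j$ gives the bound on $f$.
\end{proof}

\subsection{Crossing the intermediate decay rates}
We now place ourselves under the hypotheses of Theorem \ref{T1}. We may assume $T\le1$, since zero is an equilibrium and replacing $T>1$ by $1$ at most doubles $\Theta$ and $1+1/T$. The constants $C$ do not depend on $C_0$, which is taken as large as needed. With $\kappa$ as in Theorem \ref{T2}, set $L=\kappa T/4$. Then $L/\sqrt\e$ is as large as we wish, and $\e(M+B^2)\le2\e\Theta^2$ is as small as we wish. Define
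\begin{equation}\label{weight}
h(t)=-\frac t{2\e}-\frac1\e\int_0^{|t|}\min\Big\{\frac{t'}{\kappa L},\frac12-\kappa\Big\}dt' .
\end{equation}
A direct computation gives
\begin{equation}\label{hprop}
-\frac{1-\kappa}\e\le h'\le-\frac\kappa\e,\qquad-\frac1{\kappa L\e}\le h''\le0,\qquad h(-L)=h(L)+\frac L\e\le\frac{9\kappa L}{8\e}.
\end{equation}
Under (W) alone, Lemma \ref{Lres} does not cover these slopes. The following lemma, proved in Appendix \ref{A3}, takes its place. Its constant depends on the curvature of the weight but not on $m$.

\begin{lemma}\label{Lwave}
Assume {\rm(W)}. Let $m\ge1/\kappa$ and $\alpha\ge1$. Let $H\in C^{1,1}(\R)$ satisfy $-\alpha\le H''\le0$ and $|H'|\le(1-2\kappa)m$. There is a linear map $F\mapsto(v,f)$, with $v$ taking values in $H^1_0(\Omega)$, such that
\[
v_{rr}-\Delta v-m^2v=F+\chi_\omega f\ \text{ in }\R\times\Omega,\qquad\|(mv,v_r,\nabla v,f)\|_H\le e^{C\alpha}\|F\|_H .
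\]
\end{lemma}

\begin{proposition}\label{Pcross}
The weight \eqref{weight} is admissible with constant $e^{C/\sqrt\e}$.
\end{proposition}

\begin{proof}
In case (i), let $z=h'(t)+i\tau$. By \eqref{hprop}, $|\zeta(z)|^2=|z||1+\e z|\ge\kappa^2/\e$. Thus $\zeta(z)\in\mathcal Z_s$ in case (b) of Lemma \ref{Lres}, with $s=\kappa/(\beta\sqrt\e)$. For $C_0$ large, we have $s\ge K(1+M^{2/3}+B^2)$ and $(\kappa L\e)^{-1}\le s^3/K^2$. So Proposition \ref{Ppatch} applies.

In case (ii), use \eqref{KG} and apply Lemma \ref{Lwave} with $H(r)=h(\sqrt\e\,r)+mr$ and $\alpha=1/(\kappa L)$. We obtain a linear map $F\mapsto(y[F],f[F])$ with $Py=F+\chi_\omega f$ and
\[
\|(\e^{-1/2}y,\sqrt\e\,y_t,\nabla y,f)\|_h\le e^{C/T}\|F\|_h .
\]
The map $F'\mapsto F-N(y[F'])$ has Lipschitz constant at most $(\sqrt\e M+B)e^{C/T}\le1/2$. Its fixed point gives \eqref{adm} with $A=2e^{C/T}\le e^{C/\sqrt\e}$.
\end{proof}

\begin{proposition}\label{Pexact}
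On any interval of length $2L$, every $Y_0\in\HH$ can be driven to zero by a control with $\|f\|_{L^2}\le2e^{2L/\e}|Y_0|_\e$.
\end{proposition}

\begin{proof}
We work on $(-L,L)$. A \emph{broken trajectory} is a pair $(y,f)$ solving $Py+N(y)=\chi_\omega f$ on $(-L,0)$ and on $(0,L)$ separately. Its jump is $[Y]=Y(0^+)-Y(0^-)$.

{\bf Step 1:} We claim that, for every $N\in\NN_0(M,B)$ and $J\in\HH$, there is a broken trajectory with
\begin{equation}\label{jump}
Y(\pm L)=0,\qquad|[Y]-J|_\e\le\tfrac12|J|_\e,\qquad\|f\|_{L^2}\le e^{L/\e}|J|_\e .
\end{equation}
Let $Py^0=0$ for $t>0$, with $Y^0(0)=J$. Let $\theta$ be a cutoff equal to $1$ near $0$ and to $0$ for $t\ge\sqrt\e$, with $|\theta^{(j)}|\le C\e^{-j/2}$ for $j\le2$. For $t>0$ put $y^1=\theta y^0$ and $F=-[P,\theta]y^0-N(y^1)$. Extend both by zero to $t<0$. The source $F$ is supported in $[0,\sqrt\e]$, where $|h|\le\e^{-1/2}$. Hence $\|F\|_h\le e^{C/\sqrt\e}|J|_\e$.

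Let $(w,f^2)$ be given by Proposition \ref{Pcross} for $F$ and $N^{y^1}$, and put $y^2=y^1+w$. Then $(y^2,f^2)$ is a broken trajectory with jump exactly $J$ and end states $W(\pm L)$. Apply \eqref{trace} on $(\pm L-\sqrt\e,\pm L)$. By \eqref{hprop},
\begin{equation}\label{ends}
\|f^2\|_{L^2((-L,L)\times\Omega)}+|W(-L)|_\e+e^{L/\e}|W(L)|_\e\le\exp\Big(\frac C{\sqrt\e}+\frac{9\kappa L}{8\e}\Big)|J|_\e .
\end{equation}

We remove the end states with Theorem \ref{T2}, used in time $L$, where its cost factor is at most $e^{C/\sqrt\e}$. On $(-L,0)$, apply it with the nonlinearity $N^{y^2}$ and the initial state $-W(-L)$. Call the resulting pair $(w^-,f^-)$.

On $(0,L)$, we seek a pair $(w^+,f^+)$ for $N^{y^2}$ with final state $-W(L)$. The reflection turns this into an initial value problem on $(-L,0)$. By \eqref{refl}, its initial state has norm at most $C\e^{-1/2}e^{L/\e}|W(L)|_\e$. Apply Theorem \ref{T2} to it and reflect back. Reflecting back does not increase the norm of the control, and it multiplies the norm of the state at $t=0$ by at most $C\e^{-1/2}$.

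From \eqref{ends} we therefore obtain
\[
|W^\pm(0)|_\e\le\exp\Big(\frac C{\sqrt\e}-\frac{7\kappa L}{8\e}\Big)|J|_\e,\qquad
\|f^\pm\|_{L^2}\le\exp\Big(\frac C{\sqrt\e}+\frac{9\kappa L}{8\e}\Big)|J|_\e .
\]
Add $(w^\pm,f^\pm)$ to $(y^2,f^2)$ on the respective intervals. Since $L/\sqrt\e$ is large and $\kappa<1/4$, the result satisfies \eqref{jump}.

{\bf Step 2:} Let $y_{(0)}$ be the uncontrolled solution starting from $Y_0$ on $(-L,0)$, and zero on $(0,L)$. Its jump $J_0$ satisfies $|J_0|_\e\le G(L)|Y_0|_\e\le e^{L/\e}|Y_0|_\e$.

Given a broken trajectory $y_{(j)}$ with jump $J_j$, add to it the one given by Step 1 for $N^{y_{(j)}}$ and $J=-J_j$. The sum $y_{(j+1)}$ is a broken trajectory for $N$ with the same end states, and $|J_{j+1}|_\e\le|J_j|_\e/2$.

The controls converge in $L^2$ to some $f$ with $\|f\|_{L^2}\le2e^{L/\e}|J_0|_\e$. By continuous dependence, forward from $-L$ and backward from $L$, the two pieces of $Y_{(j)}$ converge uniformly in $\HH$. The limit has no jump, so it solves the equation on $(-L,L)$.
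\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
On $(0,T/2)$, Theorem \ref{T2} gives $|Y(T/2)|_\e\le e^{-\kappa T/\e}|Y_0|_\e$ at cost $e^{C\Theta}|Y_0|_\e$. On the next interval, of length $2L=\kappa T/2$, Proposition \ref{Pexact} drives the state to zero. The additional cost is at most
\[
2e^{\kappa T/(2\e)}e^{-\kappa T/\e}|Y_0|_\e\le2|Y_0|_\e .
\]
Afterwards we use no control.
\end{proof}

\section{Proof of the uniform turnpike property}\label{S5}

In this section constants depend only on $\omega$ and $B$. We choose $\e_0\le1$ so that Corollary \ref{CJX} applies in time $1$ for $\e\le\e_0$.

\begin{lemma}\label{Lmult}
There are $\bar p\in H^1_0(0,1)$ and $\lambda\in\R^\ell$ such that
\begin{equation}\label{mult}
\bar f=\chi_\omega\bar p,\qquad\bar p_x+g'(\bar u)^\top\bar p=\bar u-u_d+\lambda,\qquad\|\bar p\|_{L^\infty}\le C\varrho .
\end{equation}
\end{lemma}

\begin{proof}
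The constraints in \eqref{steady} define a $C^1$ map from $H^1\times L^2$ to $L^2\times\R^\ell$. Its derivative at the minimizer is
\[
(\phi,k)\mapsto\Big(\phi_x-g'(\bar u)\phi-\chi_\omega k,\ \int_0^1\phi\Big).
\]
The part acting on $\phi$ is a compact perturbation of an isomorphism, so the range is closed. If $(p,\lambda)$ is orthogonal to the range, then $p\in H^1_0$, $p_x+g'(\bar u)^\top p=\lambda$, and $p=0$ in $\omega$. This forces $\lambda=0$ and $p=0$. So the derivative is onto, and the Lagrange multiplier rule gives the two identities.

Testing the second identity against a fixed function of integral one supported in $\omega$, where $\bar p=\bar f$, gives $|\lambda|\le C\varrho$. The bound on $\bar p$ follows from $\bar p(0)=0$ and Gronwall's lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
{\bf Step 1:} For any control, put $z=\int_0^x(u-\bar u)$ and $k=f-\bar f$. Then $z(t)\in H^1_0$, $z_t=-v$, and
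\begin{equation}\label{zeq}
Pz+g(\bar u+z_x)-g(\bar u)=-\chi_\omega k .
\end{equation}
By \eqref{mult}, $(\bar u-u_d,z_x)+(\bar f,k)=(\bar p_x,z_x)+(\bar p,g'(\bar u)z_x+\chi_\omega k)$. Let $\bar J$ be the minimum in \eqref{steady}. Expanding the cost and testing \eqref{zeq} with $\bar p$, we find
\begin{equation}\label{rot}
J^T_\e(f)=T\bar J+\int_0^T\mathcal L\,dt-\big[(\bar p,z+\e z_t)\big]_0^T,
\end{equation}
where
\[
\mathcal L=\tfrac12\|z_x\|^2+\tfrac12\|k\|^2-\big(\bar p,\ g(\bar u+z_x)-g(\bar u)-g'(\bar u)z_x\big).
\]
Choose $\eta_0$ so that $\Gamma\|\bar p\|_{L^\infty}\le1/2$. Then, for solutions of any size,
\[
\tfrac14(\|z_x\|^2+\|k\|^2)\le\mathcal L\le\|z_x\|^2+\|k\|^2 .
\]
The energy identity for \eqref{zeq} gives $\frac d{dt}|Z|_\e^2+\|z_t\|^2\le C\mathcal L$. Since $\e\le1$, also $\frac d{dt}|Z|_\e^2+|Z|_\e^2\le C\mathcal L$. With $Q=|Z|_\e^2+\|k\|^2$, it follows that
\begin{equation}\label{det}
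\sup_{[a,b]}|Z|_\e^2+\int_a^bQ\le C\Big(|Z(a)|_\e^2+\int_a^b\mathcal L\Big),\qquad|Z(t)|_\e^2\le C\int_{t-1}^tQ\quad(t\ge1).
\end{equation}

{\bf Step 2:} Now let $f$ be as in the theorem. Compare it with the control that drives $Z$ to zero on $(0,1)$, by Corollary \ref{CJX}, and equals $\bar f$ afterwards. By \eqref{en}, the integral of $\mathcal L$ for this competitor is at most $C|Z(0)|_\e^2$. So \eqref{rot} gives
\[
\int_0^T\mathcal L\le C|Z(0)|_\e^2+C\varrho|Z(T)|_\e+\delta^2 .
\]
By \eqref{det} and Young's inequality,
\begin{equation}\label{glob}
\sup_{[0,T]}|Z|_\e^2+\int_0^TQ\le C\big(|Z(0)|_\e^2+\varrho^2+\delta^2\big).
\end{equation}

{\bf Step 3:} Let $0\le a$ and $a+2\le b\le T$. We build a competitor that coincides with $f$ outside $(a,b)$. On $(a,a+1)$ it drives $Z(a)$ to zero. It then stays at zero until $b-1$. On $(b-1,b)$ it drives zero onto the original trajectory, by Corollary \ref{CJX}; there its control differs from $f$ by at most $C|Z(b-1)|_\e$ in $L^2$.

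The states at $0$ and $T$ are unchanged. Hence \eqref{rot} and \eqref{en} give
\[
\int_a^b\mathcal L\le C\Big(|Z(a)|_\e^2+|Z(b-1)|_\e^2+\int_{b-1}^b\|k\|^2\Big)+\delta^2 .
\]
Set $I_j=\int_{2j}^{T-2j}Q$. For $1\le j\le T/4$, take $a=2j$ and $b=T-2j+2$. Both inequalities in \eqref{det} then yield
\[
I_j\le C\Big(\int_{a-1}^aQ+\int_{b-2}^bQ+\delta^2\Big)\le C(I_{j-1}-I_j+\delta^2).
\]
Thus $I_j\le q(I_{j-1}+\delta^2)$ with $q=C/(C+1)<1$, and $I_j\le q^jI_0+C\delta^2$.

Let $D=\min\{t,T-t\}$. If $D<3$, then \eqref{turn} follows from \eqref{glob}. Otherwise $(t-1,t+1)\subset(2j,T-2j)$ for $j=\lfloor(D-1)/2\rfloor$. By \eqref{det}, the square of the left side of \eqref{turn} is then at most $CI_j$. Together with \eqref{glob}, this proves \eqref{turn} with $\mu=\frac14\log(1/q)$.
\end{proof}

\section{Further comments and open problems}\label{S6}

We end with the main questions that our results leave open.

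\begin{enumerate}
\item Under (W) alone, Theorem \ref{T1} allows only a small dependence on $\nabla y$. The reason is that Lemma \ref{Lwave} gains a factor $m$ on $v$ and nothing on $\nabla v$. We do not know which large first order terms can be allowed.

\item Under (W), with $B=0$ and fixed $M>0$, we reach times of order $1/\log(1/\e)$. Under (Cv) we reach times of order $\sqrt\e$. We do not know whether the logarithm is necessary.

\item Theorem \ref{T3} uses the smallness of $\Gamma\varrho$ only to make $\mathcal L$ coercive. Large targets remain open. So does the existence of exact minimizers of $J^T_\e$ for large data.

\item We have treated the diffusive scaling considered in \cite{HZ}. In the hyperbolic scaling of \cite{JX} the viscosity also vanishes, and our cost bound is not uniform. That limit is not covered here.
\end{enumerate}

\appendix
\section{Proof of technical results}

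\subsection{Proof of Lemma \ref{Len}}\label{A1}
The energy identity gives
\[
\frac d{dt}|Y|_\e^2+\|y_t\|^2\le\|F-N(y)\|^2\le3\|F\|^2+3M^2\|y\|^2+3B^2\|\nabla y\|^2 .
\]
Also $\frac d{dt}M\|y\|^2\le\frac12\|y_t\|^2+2M^2\|y\|^2$. Hence $\mathcal E=|Y|_\e^2+M\|y\|^2$ satisfies
\[
\mathcal E'+\tfrac12\|y_t\|^2\le3\|F\|^2+5(M+B^2)\mathcal E .
\]
Gronwall's lemma and Poincar\'e's inequality give \eqref{en}.

For \eqref{trace}, take $\theta$ equal to $0$ near $t_0$ and to $1$ near $t_1$, with $|\theta^{(j)}|\le C\rho^{-j}$ for $j\le2$. Apply \eqref{en}, with zero nonlinearity, to $P(\theta y)=\theta(F-N(y))+[P,\theta]y$. Then use \eqref{comm} and $\e\rho^{-2}\le1$. \qed

\subsection{Proof of Lemma \ref{Lres}}\label{A2}
We argue on each component. Put $\Lambda=s^{1/2}(s+|\zeta|)$. Steps 1--4 prove the Carleman estimate
\begin{equation}\label{carl}
\Lambda\|e^{s\varphi}u\|\le C\|e^{s\varphi}(\zeta^2-\Delta)u\|+C\Lambda\|\chi_\omega e^{s\varphi}u\|,\qquad u\in H^2\cap H^1_0,\quad\zeta\in\mathcal Z_s .
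\end{equation}
By density we may take $u$ smooth. Let $w=e^{s\varphi}u$ and $F=e^{s\varphi}(\zeta^2-\Delta)u$. Then $F=Sw+Aw$, where
\[
S=-\Delta-s^2|\nabla\varphi|^2+\re(\zeta^2),\qquad A=2s\nabla\varphi\cdot\nabla+s\Delta\varphi+i\im(\zeta^2).
\]

{\bf Step 1:} Let $\varphi$ be any smooth function and $\beta_0=1+2\|\nabla\varphi\|_{L^\infty}$. Suppose $\re\zeta\ge\beta_0s$, and put $b=s\|\nabla\varphi\|_{L^\infty}\le\frac12\re\zeta$. We have
\[
(F,w)=\zeta^2\|w\|^2+\|\nabla w\|^2-s^2\|w\nabla\varphi\|^2+iq,
\]
with $q$ real and $|q|\le2b\|\nabla w\|\|w\|$. Multiplying by $\bar\zeta$ and taking real parts,
\[
|\zeta|\|F\|\|w\|\ge(\re\zeta-b)\big(|\zeta|^2\|w\|^2+\|\nabla w\|^2\big)-b^2\re\zeta\,\|w\|^2\ge\tfrac14\re\zeta\,|\zeta|^2\|w\|^2 .
\]
Since $|\zeta|\re\zeta\ge\Lambda/2$, \eqref{carl} holds in this range.

{\bf Step 2:} Integration by parts gives
\begin{multline*}
2\re(Sw,Aw)=4s\int_\Omega D^2\varphi(\nabla w,\nabla\bar w)+\int_\Omega\big(4s^3D^2\varphi(\nabla\varphi,\nabla\varphi)-s\Delta^2\varphi\big)|w|^2\\-2s\int_{\partial\Omega}\partial_\nu\varphi\,|\partial_\nu w|^2 .
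\end{multline*}
For every real smooth $\psi$ we also have
\[
\int_\Omega\psi|\nabla w|^2=\re(Sw,\psi w)+\int_\Omega\Big(\psi\big(s^2|\nabla\varphi|^2-\re(\zeta^2)\big)+\tfrac12\Delta\psi\Big)|w|^2 .
\]
Suppose that $\partial_\nu\varphi\le0$ and $D^2\varphi\ge\psi\,\mathrm{Id}$. We use $\|F\|^2\ge\|Sw\|^2+2\re(Sw,Aw)$ and $4s|(Sw,\psi w)|\le\|Sw\|^2+4s^2\|\psi w\|^2$. The two identities then give
\begin{equation}\label{basic}
\|F\|^2\ge4\int_\Omega\Big(s^3D^2\varphi(\nabla\varphi,\nabla\varphi)+s^3\psi|\nabla\varphi|^2-s\psi\re(\zeta^2)\Big)|w|^2-C_{\varphi,\psi}\,s^2\|w\|^2 .
\end{equation}

{\bf Step 3:} Consider case (a). By \cite[Lemma 1.1]{FI}, in its version for smooth domains, there is $\eta\in C^\infty(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\partial\Omega$, and $\nabla\eta\ne0$ on $\overline\Omega\setminus\omega$. Take $\varphi=e^{\lambda\eta}$ with $\lambda\ge1$. Then $\varphi\ge1$, $\partial_\nu\varphi\le0$, and
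\[
D^2\varphi=\lambda\varphi D^2\eta+\lambda^2\varphi\,\nabla\eta\otimes\nabla\eta .
\]
So we may take $\psi=-\|D^2\eta\|_{L^\infty}\lambda\varphi$. If $\re(\zeta^2)\ge-s^2$, the bracket in \eqref{basic} is at least $s^3\varphi^3(\lambda^4|\nabla\eta|^4-C_\eta\lambda^3)$. Fix $\lambda$ so that this is at least $s^3$ outside $\omega$. For large $s$ we obtain
\[
s^3\|w\|^2\le C\|F\|^2+Cs^3\|\chi_\omega w\|^2 .
\]
Set $\beta=\beta_0$. By Step 1 we may assume $\re\zeta<\beta s$, so that $\re(\zeta^2)\ge-s^2$. Then $|\zeta|^2=2(\re\zeta)^2-\re(\zeta^2)\le Cs^2$, and \eqref{carl} follows.

{\bf Step 4:} Consider case (b), with $\varphi$ given by (Cv). There are $c>0$ and a smooth $\theta\ge0$, vanishing on $\Omega\setminus\omega$, such that $D^2\varphi\ge(c-\theta)\mathrm{Id}$. Take $\psi=c-\theta$ and $\beta\ge2\beta_0$. By Step 1 we may assume $\re\zeta<\beta_0s\le|\zeta|/2$. Then $|\zeta|^2/2\le-\re(\zeta^2)\le|\zeta|^2$, and \eqref{basic} gives
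\[
\|F\|^2\ge(2cs|\zeta|^2-Cs^3)\|w\|^2-Cs|\zeta|^2\|\chi_\omega w\|^2 .
\]
For $\beta$ large this is \eqref{carl}.

{\bf Step 5:} We conclude by duality. Now let $F\in L^2(\Omega)$ be arbitrary, and put $\mathcal A=\bar\zeta^2-\Delta$. The set $\mathcal Z_s$ is invariant under conjugation. By \eqref{carl} and the Lax--Milgram lemma, there is a unique $p\in H^2\cap H^1_0$ with
\[
(e^{2s\varphi}\mathcal Ap,\mathcal A\phi)+\Lambda^2(\chi_\omega e^{2s\varphi}p,\phi)=(F,\phi)\qquad\text{for all }\phi\in H^2\cap H^1_0 .
\]
Set $y=e^{2s\varphi}\mathcal Ap$ and $f=-\Lambda^2\chi_\omega e^{2s\varphi}p$. Since the Dirichlet Laplacian is self-adjoint, $y\in H^2\cap H^1_0$ and $(\zeta^2-\Delta)y=F+\chi_\omega f$. The construction is linear in $F$ and continuous in $\zeta^2$. Taking $\phi=p$ and using \eqref{carl},
\[
\|e^{-s\varphi}y\|^2+\Lambda^{-2}\|e^{-s\varphi}f\|^2\le C\Lambda^{-1}\|e^{-s\varphi}F\|\big(\|e^{-s\varphi}y\|+\Lambda^{-1}\|e^{-s\varphi}f\|\big).
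\]
This gives the bounds on $y$ and $f$ in \eqref{res}. Finally, testing the equation with $e^{-2s\varphi}y$ gives
\[
\|e^{-s\varphi}\nabla y\|^2\le C(s+|\zeta|)^2\|e^{-s\varphi}y\|^2+C\|e^{-s\varphi}F\|\|e^{-s\varphi}y\|\le Cs^{-1}\|e^{-s\varphi}F\|^2 ,
\]
which completes the proof. \qed

\subsection{Proof of Lemma \ref{Lwave}}\label{A3}
We write $a_\pm=\max\{\pm a,0\}$.

{\bf Step 1:} For $F\in L^2(\Omega)$, let $u$ be the control of minimal norm that drives the wave equation from $(0,F)$ to rest at time $T_0$, and let $w$ be the solution. By (W), both depend linearly and boundedly on $F$. For $k\in\mathbb C$, define
\[
\mathcal W(k)F=(\hat w,\hat u)=\int_0^{T_0}e^{-ikt}\,(w(t),u(t))\,dt .
\]
This is an entire function of $k$. Integrating by parts, $ik\hat w=\int_0^{T_0}e^{-ikt}w_t\,dt$, and
\begin{equation}\label{W}
(-k^2-\Delta)\hat w=F+\chi_\omega\hat u,\qquad|k|\|\hat w\|+\|\nabla\hat w\|+\|\hat u\|\le Ce^{T_0(\im k)_+}\|F\| .
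\end{equation}

{\bf Step 2:} Let $\Sigma=\{z=\xi+i\tau:\ |\xi|\le(1-\kappa)m\}$. On this strip, $\re(m^2-z^2)\ge\kappa m^2+\tau^2$. So the principal root $k(z)=\sqrt{m^2-z^2}$ is holomorphic near $\Sigma$, and
\[
m+|z|\le C|k(z)|,\qquad|k'(z)|\le C\qquad\text{on }\Sigma .
\]
Since $k$ is real on both axes, $|\im k|\le C\min\{|\xi|,|\tau|\}$. Moreover, $\im k$ has the sign of $-\xi\tau$.

For $\sigma\in\R$, put $k_\sigma=k$ if $\sigma\ge0$, and $k_\sigma=-k$ otherwise. Then
\begin{equation}\label{branch}
(\im k_\sigma)_+\le C(\tau_-+|\xi-\sigma|),\qquad(-\im k_\sigma)_+\le C(\tau_++|\xi-\sigma|).
\end{equation}
Indeed, if $\sigma\ge0$ and $\im k>0$, then either $\tau<0$, or $\xi<0$ and so $|\xi|\le|\xi-\sigma|$. The other cases are symmetric.

Thus $k_\sigma$ is the good branch for $\tau>0$, and $-k_\sigma$ for $\tau<0$. We glue them with the entire function $\Phi(z)=\frac12+\pi^{-1/2}\int_0^ze^{-p^2}dp$. Integration along horizontal lines gives
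\[
|\Phi(a+ib)|\le e^{b^2-a_-^2},\qquad|1-\Phi(a+ib)|\le e^{b^2-a_+^2}.
\]
Define
\[
\mathcal R_\sigma(z)=\Phi_\sigma(z)\,\mathcal W(k_\sigma(z))+(1-\Phi_\sigma(z))\,\mathcal W(-k_\sigma(z)),\qquad\Phi_\sigma(z)=\Phi\Big(\frac{z-\sigma}{4i\sqrt\alpha}\Big).
\]
This operator is holomorphic near $\Sigma$. By \eqref{W}, the pair $(\hat v,\hat f)=\mathcal R_\sigma(z)F$ solves $(z^2-m^2-\Delta)\hat v=F+\chi_\omega\hat f$.

By \eqref{W} and \eqref{branch}, the two terms are bounded with the factors
\[
C\exp\Big(\frac{(\xi-\sigma)^2-\tau_\mp^2}{16\alpha}+C\tau_\mp+C|\xi-\sigma|\Big).
\]
Young's inequality then yields, for $z\in\Sigma$,
\begin{equation}\label{R}
(m+|z|)\|\hat v\|+\|\nabla\hat v\|+\|\hat f\|\le\exp\Big(C\alpha+\frac{(\xi-\sigma)^2}{8\alpha}\Big)\|F\| .
\end{equation}

{\bf Step 3:} Now let $F=F(r,x)$ with $\|F\|_H<\infty$. For $j\in\Z$, put $I_j=[j,j+1)$, $F_j=\chi_{I_j}F$ and $\sigma_j=H'(j)$. Let $(v_j,f_j)$ be the inverse Laplace transform of $\mathcal R_{\sigma_j}(z)\hat F_j(z)$. This function is holomorphic and uniformly square integrable on the vertical lines of $\Sigma$. By the Paley--Wiener theorem for strips, its inverse transform does not depend on the line.

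The pair $(v_j,f_j)$ solves the equation of the lemma with source $F_j$. Write $V_j=(mv_j,\partial_rv_j,\nabla v_j,f_j)$. By \eqref{R} and Plancherel's theorem,
\[
\|e^{-\xi r}V_j\|_{L^2(\R\times\Omega)}\le\exp\Big(C\alpha+\frac{(\xi-\sigma_j)^2}{8\alpha}\Big)\|e^{-\xi r}F_j\|_{L^2(\R\times\Omega)},\qquad|\xi|\le(1-\kappa)m .
\]
To estimate $V_j$ on $I_l$, choose $\xi=\sigma_l+\sgn(j-l)$. This is allowed because $\kappa m\ge1$. Put $D=|\sigma_j-\sigma_l|$, so that $(\xi-\sigma_j)^2\le2D^2+2$. Since $H'$ is nonincreasing and $\alpha$-Lipschitz,
\[
H(j)-H(l)-\sigma_l(j-l)\le-\frac{D^2}{2\alpha}.
\]
Consequently,
\begin{align*}
\sup_{I_l}(\xi r-H)+\sup_{I_j}(H-\xi r)&\le H(j)-H(l)-\xi(j-l)+D+2+\alpha\\
&\le-\frac{D^2}{2\alpha}-|j-l|+D+2+\alpha .
\end{align*}
Combining these bounds with $D-D^2/(4\alpha)\le\alpha$, we obtain
\[
\|e^{-H}V_j\|_{L^2(I_l\times\Omega)}\le e^{C\alpha-|j-l|}\|F_j\|_H .
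\]
By Young's convolution inequality on $\Z$, the series $(v,f)=\sum_j(v_j,f_j)$ converges in the weighted norm and satisfies the stated estimate. \qed

\end{document}
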